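\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ext}{{\rm Ext}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bb}{\mathbf{b}}

\title{On the Paley graph extractor below the half barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Paley graph extractor outputs the quadratic character of the difference of two independent sources on $\F_p$. Chor and Goldreich showed that it works at every min-entropy rate above $1/2$. Satake showed that it works below $1/2$, with negligible error, if the Paley ETF has a restricted isometry property (RIP) that is still unproved.

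In this paper, we remove the RIP hypothesis at the price of a constant error. We prove that for every $1/4<\epsilon<1/2$ the Paley graph extractor has error at most $\epsilon$ at every rate above $1/(3-H(2\epsilon))$, where $H$ is the binary entropy function. This rate is always less than $1/2$. As a consequence, the RIP constant of the Paley ETF at sparsity $p^{1/2-o(1)}$ or more is asymptotically at most half of the coherence bound. The proof combines Stepanov's method with error correction on a product of about $\log p$ sets.
\end{abstract}

\section{Introduction}
In this paper, we prove unconditional bounds for two objects built from the quadratic residues modulo a prime $p$, a matrix from compressed sensing and a randomness extractor. Both are governed by double character sums over arbitrary subsets of $\F_p$, and we estimate these sums for sets much smaller than $\sqrt p$.

\subsection{RIP matrices}
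Sparse vectors can be recovered from few linear measurements when the measurement matrix nearly preserves their lengths.

\begin{definition}[RIP and RIP constant]
A complex $M\times N$ matrix $\Phi$ has the {\it $(K,\delta)$-restricted isometry property} ({\it RIP}) if
\[
(1-\delta)\|\mathbf{x}\|^2\le \|\Phi\mathbf{x}\|^2\le(1+\delta)\|\mathbf{x}\|^2
\]
whenever $\mathbf{x}\in\mathbb{C}^N$ has at most $K$ non-zero entries. The least such $\delta\ge0$ is the {\it RIP constant} $\delta_K(\Phi)$.
\end{definition}

Arguments that use only the coherence of the columns stop at $K=O(\sqrt M)$, the {\it square-root bottleneck}. Explicit matrices beyond it were first given by Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK}, and K\"ummerle and Mixon~\cite{KM} recently reached $K=M^{2/3-o(1)}$. Bandeira, Fickus, Mixon and Wong~\cite{BFMW} conjectured that the {\it Paley ETF} $\Phi_p$ (Definition~\ref{def-etf}) also breaks the bottleneck. For this matrix the coherence bound is
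\begin{equation}\label{eq-coh}
\delta_K(\Phi_p)\le \frac{K-1}{\sqrt p}.
\end{equation}
Power savings over (\ref{eq-coh}) follow from conjectures on character sums~\cite{BMM,S21}. See also~\cite{AY} for refinements of the coherence bound for Paley frames.

\subsection{Randomness extractors}
The {\it min-entropy} of a random variable $X$ on $\F_p$ is $\min_x(-\log_2\Pr[X=x])$. Put $n=\lceil\log_2p\rceil$. The min-entropy divided by $n$ is called the {\it rate}.

\begin{definition}[$2$-source extractor]
A map $\Ext:\F_p\times\F_p\to\{0,1\}$ is a {\it $2$-source $(k,\epsilon)$-extractor} if $|\Pr[\Ext(X,Y)=1]-1/2|\le\epsilon$ for all independent $X,Y$ of min-entropy at least $k$.
\end{definition}

The error $\epsilon$ is {\it negligible} if it is exponentially small in $n$. Explicit extractors with negligible error are now known at every positive rate~\cite{Lew2,Li}. The {\it Paley graph extractor} $\Ext_p$ (Definition~\ref{def-ext}) is much older, and the following conjecture about it is open.

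\begin{conjecture}[\cite{CG}]\label{conj-ext}
For every $0<\alpha<1$, the map $\Ext_p$ is a $2$-source $(\alpha n,\epsilon)$-extractor with negligible $\epsilon$.
\end{conjecture}

Chor and Goldreich~\cite{CG} proved this for $\alpha>1/2$. By an estimate of Karatsuba~\cite{K}, it suffices that one rate exceeds $1/2$ and the other is positive. Two earlier results go below this {\it half barrier}. Satake~\cite{S24} showed that if $\Phi_p$ has the $(p^{1/2+\varepsilon},p^{-\tau})$-RIP for some $\varepsilon,\tau>0$, then Conjecture~\ref{conj-ext} holds for $\alpha>1/2-\tau$. Cochrane~\cite{C}, building on the work of Hanson and Petridis~\cite{HP}, proved unconditionally that
\[
\Bigl|\sum_{s\in S,\,t\in T}\chi(s-t)\Bigr|<|S||T|\qquad\text{if } |S|,|T|\ge10p^{2/5},
\]
where $\chi$ is the quadratic character. This says that $\chi$ is not constant on $S-T$.

\subsection{Main results}
Let $H(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$. Our results use no unproved hypothesis, and can be summarized as follows.

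\begin{itemize}
\item {\it For every error $\epsilon>1/4$, the Paley graph extractor breaks the half barrier. For $1/4<\epsilon<1/2$, every rate above $1/(3-H(2\epsilon))$ is admissible (Theorem~\ref{thm-main} and Corollary~\ref{cor-ext}).}
\item {\it The bound (\ref{eq-coh}) can be multiplied by any fixed $\theta>1/2$, for all $K\ge p^{\alpha}$ with some $\alpha=\alpha(\theta)<1/2$. Hence $\Phi_p$ has the RIP at almost twice the sparsity given by its coherence (Theorem~\ref{thm-rip}).}
\end{itemize}

We do not reach negligible error, or any error below $1/4$, and we do not break the square-root bottleneck for $\Phi_p$.

Section~\ref{sect-prelim} collects definitions and standard facts. Section~\ref{sect-main} states the first main result and its corollaries, and Section~\ref{sect-proof} proves it. Section~\ref{sect-rip} treats the RIP constant.

\section{Preliminaries}\label{sect-prelim}
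Throughout, $p$ is an odd prime and $\chi$ is the quadratic character of $\F_p$, with $\chi(0)=0$. Thus $\chi(x)\equiv x^{(p-1)/2}\pmod p$.

\begin{definition}[Paley ETF]\label{def-etf}
Let $p\equiv1\pmod4$. The rows of $\Phi_p$ are indexed by $0$ and the quadratic residues, and its columns by $\F_p\cup\{\infty\}$. Column $a\in\F_p$ has entry $1/\sqrt p$ in row $0$ and entry $\sqrt{2/p}\,\exp(2\pi\sqrt{-1}\,ab/p)$ in row $b\ne0$. Column $\infty$ has entry $1$ in row $0$ and is zero elsewhere.
\end{definition}

By the evaluation of the quadratic Gauss sum (see \cite[Lemma 12]{S24}), the Gram matrix of $\Phi_p$ is $I+\Gamma/\sqrt p$, where
\begin{equation}\label{eq-gram}
\Gamma_{a,b}=\chi(a-b),\qquad \Gamma_{a,\infty}=\Gamma_{\infty,a}=1,\qquad\Gamma_{\infty,\infty}=0\qquad(a,b\in\F_p).
\end{equation}

\begin{definition}[Paley graph extractor, \cite{CG}]\label{def-ext}
We put $\Ext_p(x,y)=0$ if $\chi(x-y)=-1$, and $\Ext_p(x,y)=1$ otherwise.
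\end{definition}

The sum $\sum_a\chi(a-b)\chi(a-b')$ equals $p-1$ if $b=b'$ and $-1$ otherwise. Hence, for $B\subset\F_p$ and signs $\mu_b\in\{\pm1\}$,
\begin{equation}\label{eq-second}
\sum_{a\in\F_p}\Bigl(\sum_{b\in B}\mu_b\chi(a-b)\Bigr)^2\le p|B|.
\end{equation}

We use the bound $\sum_{i\ge\gamma k}\binom ki\le2^{H(\gamma)k}$ for $\gamma\ge1/2$. We also use Hoeffding's inequality~\cite{H}: the mean of $k$ independent $\{0,1\}$-valued variables deviates from its expectation by at least $\eta$ in a given direction with probability at most $\exp(-2\eta^2k)$. The same bound holds for sampling without replacement.

Finally, we need two facts on plane curves over an algebraically closed field (see \cite{F}). The intersection multiplicity of two curves at a point is at least the product of their multiplicities there. For two coprime polynomials of degree at most $D_1$ in $X$ and at most $D_2$ in $Y$, the intersection multiplicities sum to at most $2D_1D_2$; this is B\'ezout's theorem on $\mathbb{P}^1\times\mathbb{P}^1$.

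\section{The first main result}\label{sect-main}

\begin{theorem}\label{thm-main}
Let $1/2<\theta<1$, and let $\alpha_1,\alpha_2>0$ satisfy
\[
(2-H(\theta))\,\alpha_1+\alpha_2>1.
\]
Let $p$ be a sufficiently large prime. Then for all $S,T\subset\F_p$ with $|S|\ge p^{\alpha_1}$ and $|T|\ge p^{\alpha_2}$, and all signs $\lambda_s,\mu_t\in\{\pm1\}$,
\begin{equation}\label{eq-main}
\Bigl|\sum_{s\in S,\,t\in T}\lambda_s\mu_t\,\chi(s-t)\Bigr|\le\theta\,|S||T|.
\end{equation}
In particular, (\ref{eq-main}) holds for $|S|,|T|\ge p^\alpha$ whenever
\[
\alpha>\alpha_0(\theta):=\frac1{3-H(\theta)}.
\]
\end{theorem}

\begin{remark}
We have $1/3<\alpha_0(\theta)<1/2$ for all $1/2<\theta<1$. For example, the pairs $(\theta,\alpha)=(2/3,\,0.481)$, $(3/4,\,0.457)$ and $(9/10,\,0.396)$ are admissible. So a tenth of the trivial bound is saved already below the threshold $p^{2/5}$ of \cite{C}. The analogue of Theorem~\ref{thm-main} fails in fields of square order, as one sees by taking $S$ and $T$ to be the subfield of index two.
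\end{remark}

\begin{corollary}\label{cor-ext}
Let $1/4<\epsilon<1/2$ and $\alpha>\alpha_0(2\epsilon)$. Then $\Ext_p$ is a $2$-source $(\alpha n,\epsilon)$-extractor for every sufficiently large prime $p$.
\end{corollary}

\begin{proof}
Choose $1/2<\theta<2\epsilon$ with $\alpha_0(\theta)<\alpha$. A source of min-entropy at least $\alpha n$ is a convex combination of uniform distributions on sets of size $\lfloor2^{\alpha n}\rfloor$. Hence $|\EE\chi(X-Y)|\le\theta$ by Theorem~\ref{thm-main}. The error equals $\frac12|\EE\chi(X-Y)+\Pr[X=Y]|$, which is at most $\frac12(\theta+p^{-\alpha})\le\epsilon$.
\end{proof}

For $p\equiv1\pmod4$, the {\it Paley graph} $G_p$ joins $x,y\in\F_p$ when $\chi(x-y)=1$. The edge density of a vertex set $S$ is $\frac12+\sum_{s,t\in S}\chi(s-t)/(2|S|(|S|-1))$. So Theorem~\ref{thm-main}, applied with a slightly smaller $\theta$, gives the following.

\begin{corollary}
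Let $1/2<\theta<1$ and $\alpha>\alpha_0(\theta)$. For large $p\equiv1\pmod4$, every induced subgraph of $G_p$ on at least $p^\alpha$ vertices has edge density between $(1-\theta)/2$ and $(1+\theta)/2$.
\end{corollary}

\section{Proof of Theorem~\ref{thm-main}}\label{sect-proof}
We deduce Theorem~\ref{thm-main} from a bound for the number of shifts at which a character sum is large.

\begin{theorem}\label{thm-large}
Let $1/2<\theta<1$ and $0<\kappa<1-H(\theta)$. There is a constant $C$ such that the following holds for all large $p$. If $B\subset\F_p$ has $|B|\ge(\log p)^C$ and $\mu_b\in\{\pm1\}$ for $b\in B$, then the set
\[
A=\Bigl\{a\in\F_p:\ \Bigl|\sum_{b\in B}\mu_b\chi(a-b)\Bigr|\ge\theta|B|\Bigr\}
\]
satisfies $|A|^{1+\kappa}|B|\le p(\log p)^C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Choose $1/2<\theta_1<\theta$ and $0<\kappa<1-H(\theta_1)$ with $(1+\kappa)\alpha_1+\alpha_2>1$. Theorem~\ref{thm-large}, applied with $\theta_1$ and $B=T$, gives $|A|\le p^{-\beta}|S|$ for some fixed $\beta>0$. So the left side of (\ref{eq-main}) is at most $(\theta_1+p^{-\beta})|S||T|$.
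\end{proof}

It remains to prove Theorem~\ref{thm-large}. Let $\F$ be an algebraic closure of $\F_p$, let $\KK=\F(X)$, and let $\partial=d/dX$. Fix positive integers $d,e,h$, and put $v(b)=(1,b,\dots,b^{d-1})$. For an $\F$-subspace $W\subset\F[X]^m$ and a set $B'\subset\F_p$, define
\[
W[B']=\sum_{b\in B'}(X-b)^e\,W\otimes v(b)\ \subset\ \F[X]^{md}.
\]
Given disjoint sets $B_1,\dots,B_k\subset B$, each of size $2d$, put
\begin{equation}\label{eq-W}
W_0=\{f\in\F[X]:\deg f<h\},\qquad W_i=W_{i-1}[B_i]\quad(1\le i\le k).
\end{equation}
Clearly $\dim W_k\le h(2d)^k$. Lemma~\ref{lem-upper} shows that $\dim W_k$ is much smaller than this if $A$ is large. Lemma~\ref{lem-double} shows that for suitable $B_i$ it is at least half of this.

The use of products of powers $(X-b)^e$, with multipliers of low degree in $b$, is due to Cochrane~\cite{C} in the case of two factors. He observed that the span of their Taylor coefficients grows slowly. For non-vanishing, he found a relation of low degree and expanded it at $X=b$, and we follow this plan too. We need two further ingredients. The first is a space $\mathcal F$ that absorbs the wrong signs, by means of error-locator polynomials as in Berlekamp--Welch decoding. The second is a lower bound that loses only a factor $2$ over $k\approx\log p$ factors. A constant loss for each factor would not allow $\theta$ to approach $1/2$.

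\begin{lemma}\label{lem-upper}
Let $1/2<\gamma<\theta'<1$, $1\le J<p$ and $e=(p-1)/2+J$. Let $A\subset\F_p$ satisfy $|A|J\ge h+ke$. Suppose that for each $a\in A$ there is a sign $\lambda_a$ such that each $B_i$ has at most $(1-\theta')d$ elements $b$ with $\chi(a-b)\ne\lambda_a\mu_b$. Then
\[
\frac{\dim W_k}{d^k}\le 2^{H(\gamma)k}\Bigl(1+\frac{kJ}d\Bigr)(h+kJ)+\exp\bigl(-2(\theta'-\gamma)^2k\bigr)\,|A|J.
\]
\end{lemma}

\begin{proof}
Put $t=(p-1)/2$ and $\Omega=B_1\times\dots\times B_k$. For $\bb\in\Omega$ put $g_\bb=\prod_i(X-b_i)$ and $\sigma_a(\bb)=\chi(g_\bb(a))$. Let $\mathcal Q$ be the space of polynomials over $\F$ in $k$ variables, of degree less than $d$ in each. For a family $c=(c_\bb)_{\bb\in\Omega}$ of elements of $W_0$ and for $Q\in\mathcal Q$, put
\[
\Psi(c,Q)=\sum_{\bb\in\Omega}c_\bb\,g_\bb^{\,e}\,Q(\bb)\in\F[X].
\]
Then $\dim W_k$ is the codimension of the space of all $c$ with $\Psi(c,\cdot)=0$. So it suffices to find few linear conditions on $c$ that force $\Psi(c,\cdot)=0$.

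\smallskip\noindent{\it Step 1: correcting the signs.}
Let $E_i\subset\F^{B_i}$ consist of the functions $b\mapsto\mu_bf(b)$ with $\deg f<d$. For $I\subset\{1,\dots,k\}$, form the tensor product whose $i$-th factor is $E_i$ if $i\in I$ and $\F^{B_i}$ otherwise. Let $\mathcal F\subset\F^\Omega$ be the sum of these products over all $I$ with $|I|\ge\gamma k$. Each $E_i$ has dimension $d$ and codimension $d$. Choosing complements, we obtain
\begin{equation}\label{eq-F}
\dim\mathcal F=d^k\sum_{j\ge\gamma k}\binom kj\le d^k\,2^{H(\gamma)k}.
\end{equation}

Fix $a\in A$. Call a polynomial $f$ of degree less than $d$ {\it good for $i$} if it vanishes at every $b\in B_i$ with $\chi(a-b)\neq\lambda_a\mu_b$. The good polynomials form a space of dimension at least $\theta'd$, and for each of them the function $b\mapsto\chi(a-b)f(b)$ lies in $E_i$. For each $i$, extend a basis of this space to a basis of all polynomials of degree less than $d$. The products of basis elements form a basis of $\mathcal Q$. Every such product with at least $\gamma k$ good factors lies in
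\[
\mathcal Q_a=\{Q\in\mathcal Q:\ \sigma_a\cdot Q|_\Omega\in\mathcal F\}.
\]
By Hoeffding's inequality,
\begin{equation}\label{eq-Qa}
\operatorname{codim}\mathcal Q_a\le d^k\exp\bigl(-2(\theta'-\gamma)^2k\bigr).
\end{equation}

\smallskip\noindent{\it Step 2: the span of the Taylor coefficients.}
Define $y_j\in\KK^\Omega$ by
\[
g_\bb(X)^t\,g_\bb(X-Z)^{-t}=\prod_{i=1}^k\Bigl(1-\frac Z{X-b_i}\Bigr)^{-t}=\sum_{j\ge0}y_j(\bb)Z^j.
\]
For $j<J$, the product $g_\bb^Jy_j(\bb)$ is a polynomial of degree at most $kJ$. For $a\in\F_p$ we have
\begin{equation}\label{eq-taylor}
g_\bb^{\,e}\equiv\sigma_a(\bb)\sum_{j<J}g_\bb^J\,y_j(\bb)\,(X-a)^j\pmod{(X-a)^J}.
\end{equation}
If $g_\bb(a)\ne0$, this follows on putting $Z=X-a$. Otherwise both sides are congruent to $0$.

Let $\mathcal V_l\subset\KK^\Omega$ be the $\KK$-span of the functions $y_j\phi$ with $j<l$ and $\phi\in\mathcal F$. Define $\nabla$ on $\KK^\Omega$ by $(\nabla\psi)(\bb)=g_\bb^t\,\partial(g_\bb^{-t}\psi(\bb))$. Then $\nabla^j\phi=(-1)^jj!\,y_j\phi$ for $\phi\in\mathcal F$, and $\nabla(f\psi)=f\nabla\psi+(\partial f)\psi$ for $f\in\KK$. So for $1\le l<p$ the map $\nabla$ induces a $\KK$-linear surjection $\mathcal V_l/\mathcal V_{l-1}\to\mathcal V_{l+1}/\mathcal V_l$. Hence $\dim\mathcal V_J\le\dim\mathcal F+J\dim(\mathcal V_2/\mathcal V_1)$.

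Now $y_1(\bb)=t\sum_i1/(X-b_i)$. Fix $i$ and write $\mathcal F=\F^{B_i}\otimes\mathcal F'+E_i\otimes\mathcal F''$, where $\mathcal F'$ and $\mathcal F''$ are spaces of functions of the other coordinates. Note that $d\dim\mathcal F''\le\dim\mathcal F$. Multiplication by $1/(X-b_i)$ preserves the $\KK$-span of the first summand. Since
\[
\frac{f(b)}{X-b}=\frac{f(X)}{X-b}-\frac{f(X)-f(b)}{X-b},
\]
it maps $E_i$ into the $\KK$-span of $E_i$ and the single function $b\mapsto\mu_b/(X-b)$. So each $i$ contributes at most $\dim\mathcal F/d$ to $\dim(\mathcal V_2/\mathcal V_1)$, and
\begin{equation}\label{eq-V}
\dim\mathcal V_J\le(1+kJ/d)\dim\mathcal F.
\end{equation}

\smallskip\noindent{\it Step 3: the conditions.}
First require that $\sum_\bb c_\bb\,g_\bb^J\,\psi(\bb)=0$ for all $\psi\in\mathcal V_J$. It suffices to do this for a basis chosen among the $y_j\phi$, and each resulting sum is a polynomial of degree less than $h+kJ$. This gives at most $(h+kJ)\dim\mathcal V_J$ linear conditions over $\F$. By (\ref{eq-taylor}), they imply that $(X-a)^J$ divides $\Psi(c,Q)$ for all $a\in A$ and $Q\in\mathcal Q_a$.

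Next, for each $a\in A$, require the same divisibility for $Q$ in a complement of $\mathcal Q_a$. This gives at most $J\operatorname{codim}\mathcal Q_a$ more conditions for each $a$. Now every $\Psi(c,Q)$ is divisible by $\prod_{a\in A}(X-a)^J$ and has degree less than $h+ke\le|A|J$, so it is zero. The lemma follows from (\ref{eq-F}), (\ref{eq-Qa}) and (\ref{eq-V}).
\end{proof}

The lower bound needs two preparatory lemmas. Fix an integer $u\ge1$. For $0\ne\Theta\in\F[X,Y]$ and $b\in\F$, let $\wt_b\Theta$ be the least value of $i+uj$ over the monomials $(X-b)^i(Y-b)^j$ occurring in $\Theta$. The first lemma is of the same type as Dyson's lemma. It is a weighted variant of \cite[Lemma 2]{Lew1} that allows repeated factors and degrees larger than $p$.

\begin{lemma}\label{lem-mult}
Let $0\neq\Theta\in\F[X,Y]$ have degree at most $D_1$ in $X$ and at most $D_2$ in $Y$. For every non-empty $B\subset\F_p$,
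\[
\frac1{|B|}\sum_{b\in B}\frac{\wt_b\Theta}u\le\frac{D_2}u+\frac{D_1}p+\frac{D_1+uD_2}{u|B|}+\sqrt{\frac{2D_1D_2}{u|B|}}.
\]
\end{lemma}

\begin{proof}
The left side is additive over the factors of $\Theta$. The right side is increasing in $D_1$ and $D_2$, and superadditive by the Cauchy--Schwarz inequality. So we may assume that $\Theta$ is irreducible, with degrees exactly $D_1$ and $D_2$. If $D_1D_2=0$, then $\Theta$ is linear in one variable, and the third term suffices.

Let $D_1,D_2\ge1$. If $\partial\Theta/\partial X\ne0$, put $\Theta'=\partial\Theta/\partial X$ and $c=1$. Otherwise $D_1\ge p$, and we put $\Theta'=\partial\Theta/\partial Y$ and $c=u$. In this case $\Theta'\neq0$ because $\Theta$ is not a $p$-th power. In both cases $\Theta$ and $\Theta'$ are coprime, $\wt_b\Theta'\ge\wt_b\Theta-c$, and $c\le D_2+uD_1/p$.

The substitution $Y-b=Z^u$ turns $\wt_b$ into the ordinary multiplicity. It multiplies the intersection multiplicity at $(b,b)$ by $u$, since $\F[[X-b,Z]]$ is free of rank $u$ over $\F[[X-b,Z^u]]$. So $\Theta$ and $\Theta'$ meet at $(b,b)$ with multiplicity at least $\wt_b\Theta\cdot\wt_b\Theta'/u$. B\'ezout's theorem gives
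\[
\sum_{b\in B}\max(\wt_b\Theta-c,0)^2\le2uD_1D_2.
\]
Hence the mean of $\wt_b\Theta$ is at most $c+\sqrt{2uD_1D_2/|B|}$.
\end{proof}

Let $L\ge1$, and let $W\subset\F[X]^m$ have basis $w_1,\dots,w_r$. An {\it operator} is a tuple $P=(P_0,\dots,P_{2L-1})$ with $P_j\in\KK[Y]^m$. Its {\it upper part} is $(P_L,\dots,P_{2L-1})\in\KK[Y]^{mL}$. For $b\in\F_p$, put
\[
\pi_b(P)=\Bigl(\sum_{j<2L}P_j(X,b)\cdot\partial^j\bigl((X-b)^ew_\nu\bigr)\Bigr)_{1\le\nu\le r}\in\KK^r,
\]
where the dot is the standard bilinear product. The map $\pi_b$ is $\KK$-linear.

\begin{lemma}\label{lem-local}
Let $u\le L\le e\le p-2L$. Let $P^1,\dots,P^y$ be operators with entries in $\F[X,Y]$, and let $\Theta$ be a non-zero $y\times y$ minor of the matrix whose rows are their upper parts. Let $z_b$ be the dimension of the space of elements of $W$ divisible by $(X-b)^{L+u}$. Then the span of $\pi_b(P^1),\dots,\pi_b(P^y)$ has codimension at most
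\[
z_b+(mL-y)+mu+\frac{\wt_b\Theta}u
\]
in $\KK^r$.
\end{lemma}

\begin{proof}
Put $U=X-b$ and $\mathcal O=\F[[U]]$. We may compute ranks over $\F((U))$. Write $\Theta=\det G(X,Y)$, where $G$ is the chosen submatrix. By the Smith normal form, there are $G_1,G_2\in{\rm GL}_y(\mathcal O)$ such that $G_1G(X,b)G_2$ is diagonal. Let $y'$ be the number of diagonal entries not divisible by $U^u$. The other $y-y'$ rows of $G_1G(X,Y)G_2$ have entries in the ideal $(U^u,Y-b)$. Therefore $y-y'\le\wt_b\Theta/u$.

Apply $G_1$ to the list $P^1(X,b),\dots,P^y(X,b)$ and keep the $y'$ tuples that correspond to diagonal entries not divisible by $U^u$. Their span $\mathcal M$ over $\F((U))$ has dimension $y'$. Any non-zero $P\in\mathcal M$ can be scaled so that its coordinates in this basis lie in $\mathcal O$ and one of them is a unit. Then $P$ has entries in $\mathcal O$, and its upper part is not divisible by $U^u$. Put $c_j=U^{-j}P_j$. The $U$-adic order of $c_j$ exceeds $u-L$ for all $j<L-u$, and is less than $u-L$ for some $j\ge L$. So the least order among the $c_j$ is never attained with $j<L-u$. This conclusion does not depend on the scaling.

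Consider the $P\in\mathcal M$ for which all $c_j$ have entries in $\mathcal O$. Their tuples $(c_j)$ form a saturated $\mathcal O$-module of rank $y'$. So the reductions $(\bar c_j)$ modulo $U$ form an $\F$-space $\overline{\mathcal M}$ of dimension $y'$. It lies in the space $\mathcal C$ of all tuples supported on $L-u\le j<2L$, which has dimension $m(L+u)$.

Choose $r-z_b$ elements of $W$ of the form $w=U^i\bar w+O(U^{i+1})$, with $0\le i<L+u$, such that the vectors $\bar w\in\F^m$ with the same $i$ are linearly independent. Write $(x)_j=x(x-1)\cdots(x-j+1)$. For such $w$, and for $P$ as in the previous paragraph,
\begin{equation}\label{eq-lead}
U^{-e-i}\sum_jP_j\cdot\partial^j(U^ew)\equiv\Bigl(\sum_j(e+i)_j\,\bar c_j\Bigr)\cdot\bar w\pmod U.
\end{equation}
The square matrix $((e+i)_j)$, with $0\le i<L+u$ and $L-u\le j<2L$, is invertible. Indeed, row $i$ has the factor $(e+i)_{L-u}$, which is non-zero because $L\le e\le p-2L$. After removing these factors, the columns are monic polynomials in $i$ of degrees $0,1,\dots,L+u-1$, evaluated at distinct points of $\F_p$.

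So the right sides of (\ref{eq-lead}) are $r-z_b$ independent linear forms on $\mathcal C$. Their rank on $\overline{\mathcal M}$ is at least $r-z_b-(m(L+u)-y')$. Reduction modulo $U$ cannot increase rank, and the lemma follows.
\end{proof}

For $w\in\F[X]^m$, call $(w,\partial w,\dots,\partial^{L-1}w)\in\KK^{mL}$ the {\it $L$-jet} of $w$. Let $\rho_L(W)$ be the dimension of the $\KK$-span of the $L$-jets of the elements of $W$, divided by $mL$. Then $\dim_\F W\ge mL\,\rho_L(W)$. The next lemma plays the key role in the proof.

\begin{lemma}\label{lem-double}
Let $q\ge16$ be an integer and let $B\subset\F_p$. Suppose that
\[
q^2\mid d,\qquad q\mid L,\qquad q^2d\le L\le p/q^6,\qquad p/4\le e\le3p/4,\qquad|B|\ge q^8d.
\]
Let $W\subset\F[X]^m$ be spanned by vectors $f\mathbf{v}$, where $\mathbf{v}\in\F^m$ and the polynomial $f$ has fewer than $q$ distinct roots, none of them in $B$. If $B'$ is a uniformly random subset of $B$ of size $2d$, then with probability at least $1/2$,
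\[
\rho_{2L}(W[B'])\ge\rho_L(W)-8/q.
\]
\end{lemma}

\begin{proof}
Put
\[
R=mL,\qquad r=R\,\rho_L(W),\qquad u=L/q,\qquad \ell=d/q^2,\qquad D=4q^4L.
\]
We may replace $W$ by the span of $r$ of the given vectors $w_1,\dots,w_r$ whose $L$-jets are independent over $\KK$. We shall use the following observation twice. If $f\neq0$ has at most $q$ distinct roots and $f_0$ is the product of its distinct linear factors, then
\begin{equation}\label{eq-clear}
f_0^{\,l}\,(\partial^jf)/f\ \text{ is a polynomial of degree at most } ql\qquad(0\le j\le l).
\end{equation}

For $0\le i\le d$, let $\mathcal P_i$ be the $\KK$-space of operators of degree less than $d$ in $Y$ whose upper part has degree less than $i$ in $Y$. Its dimension is $(d+i)R$. Draw the elements $b_1,\dots,b_{2d}$ of $B'$ one at a time. Let $\Delta_\nu(i)$ be the codimension of the image of
\[
(\pi_{b_1},\dots,\pi_{b_\nu}):\mathcal P_i\to\KK^{\nu r}.
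\]
For $\nu=2d$ and $i=d$, the rows of the matrix of this map are the $2L$-jets of the vectors $(X-b)^ew_j\otimes v(b)$. Hence
\begin{equation}\label{eq-rho}
\rho_{2L}(W[B'])=\rho_L(W)-\frac{\Delta_{2d}(d)}{2dR}.
\end{equation}
By the Leibniz rule, the $L$-jets of $(X-b)^ew_1,\dots,(X-b)^ew_r$ are independent for each $b$. So Lagrange interpolation in $Y$ gives $\Delta_d(i)=0$ for all $i$. Trivially $\Delta_{\nu+1}(0)\le\Delta_\nu(0)+R$. We claim that for $d\le\nu<2d$ and $\ell\le i\le d$,
\begin{equation}\label{eq-rec}
\EE\bigl[\Delta_{\nu+1}(i)\mid b_1,\dots,b_\nu\bigr]\le\Bigl(1-\frac1\ell\Bigr)\Delta_\nu(i)+\frac1\ell\,\Delta_\nu(i-\ell)+\frac{7R}q.
\end{equation}

\smallskip\noindent{\it Step 1: relations of low degree.}
Fix $b_1,\dots,b_\nu$, and let $\mathcal K_j$ be the common kernel of $\pi_{b_1},\dots,\pi_{b_\nu}$ in $\mathcal P_j$. Then $\Delta_{\nu+1}(i)-\Delta_\nu(i)$ is the codimension of $\pi_{b_{\nu+1}}(\mathcal K_i)$ in $\KK^r$. With $\Delta=\Delta_\nu(i-\ell)-\Delta_\nu(i)$, we have
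\[
\dim\mathcal K_i-\dim\mathcal K_{i-\ell}=\ell R-\Delta.
\]
The space $\mathcal K_i$ is defined by $\dim\mathcal P_i-\dim\mathcal K_i\le2dR$ equations. By (\ref{eq-clear}), they can be scaled to have polynomial coefficients of degree at most $2qL$. Counting coefficients, we see that the solutions with entries in $\F[X,Y]$ of degree less than $D$ in $X$ form an $\F$-space of dimension at least $D\dim\mathcal K_i-4qLdR$. Let $\mathcal K'$ be their $\KK$-span. It projects injectively to some $\dim\mathcal K'$ coordinates, so the same $\F$-space has dimension at most $D\dim\mathcal K'$. Hence
\[
\dim\mathcal K'\ge\dim\mathcal K_i-\frac{4qLdR}D=\dim\mathcal K_i-\frac{\ell R}q.
\]
Therefore, for some $j$ with $i-\ell\le j<i$, the quotient $(\mathcal K'\cap\mathcal P_{j+1})/(\mathcal K'\cap\mathcal P_j)$ has dimension at least $R-\Delta/\ell-R/q$. Take representatives of a basis of this quotient. Their upper parts have degree $j$ in $Y$ and independent leading coefficients, so they are independent over $\KK(Y)$. Since $\mathcal K'$ is spanned by solutions of low degree, there are operators $P^1,\dots,P^y\in\mathcal K_i$ with entries in $\F[X,Y]$, of degree less than $D$ in $X$, whose upper parts are independent over $\KK(Y)$, and with
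\begin{equation}\label{eq-y}
0\le R-y\le\Delta/\ell+R/q.
\end{equation}
Let $\Theta$ be a non-zero $y\times y$ minor of these upper parts, with $\Theta=1$ if $y=0$.

\smallskip\noindent{\it Step 2: averaging over the next point.}
The point $b=b_{\nu+1}$ is uniform on $B^*=B\setminus\{b_1,\dots,b_\nu\}$, and $|B^*|\ge q^8d/2$. Lemma~\ref{lem-mult}, with $D_1=RD$ and $D_2=Rd$, gives
\begin{equation}\label{eq-wt}
\EE\,\frac{\wt_b\Theta}u\le R\Bigl(\frac1q+\frac4{q^2}+\frac{2(4q^5+d)}{q^8d}+\frac4{q^{3/2}}\Bigr)\le\frac{4R}q.
\end{equation}
We bound $z_b$ by a Wronskian argument, as in \cite{GK}. Take a non-zero $r\times r$ minor of the matrix of $L$-jets of $w_1,\dots,w_r$. A change of basis of $W$ shows that it vanishes to order at least $uz_b$ at $b$. Scaling its rows as in (\ref{eq-clear}) turns it into a polynomial of degree at most $qLR$, and does not change its order at any point of $B$. Thus
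\begin{equation}\label{eq-z}
\EE z_b\le\frac{qLR}{u|B^*|}\le\frac Rq.
\end{equation}
Also $mu=R/q$. By Lemma~\ref{lem-local} and (\ref{eq-y})--(\ref{eq-z}), the expected codimension of $\pi_b(\mathcal K_i)$ is at most $\Delta/\ell+7R/q$. This proves (\ref{eq-rec}).

\smallskip\noindent{\it Step 3: solving the recursion.}
Let $I_0=d,I_1,I_2,\dots$ be a random walk, independent of the $b_\nu$, that stops at $0$. Until then, at each step it moves down by $\ell$ with probability $1/\ell$ and otherwise stays in place. By (\ref{eq-rec}) and the trivial bound at $i=0$, we have for $0\le j<d$
\[
\EE\Delta_{2d-j}(I_j)\le\EE\Delta_{2d-j-1}(I_{j+1})+\frac{7R}q+R\Pr[I_j=0].
\]
The time $\xi$ at which the walk reaches $0$ is a sum of $q^2$ independent geometric variables, each of mean $\ell$ and variance at most $\ell^2$. So $\EE\xi=d$ and $\operatorname{Var}\xi\le d^2/q^2$, whence
\[
\sum_{j<d}\Pr[I_j=0]=\EE\max(d-\xi,0)\le d/q.
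\]
Summing over $j$ and using $\Delta_d=0$, we get $\EE\Delta_{2d}(d)\le8dR/q$. Markov's inequality and (\ref{eq-rho}) finish the proof.
\end{proof}

We can now compare the two bounds for $\dim W_k$.

\begin{proof}[Proof of Theorem~\ref{thm-large}]
Choose $1/2<\gamma<\theta'<\theta$ with $\kappa\le1-H(\gamma)$, and put $q=16\lceil\log_2p\rceil$. Taking $C\geq 12$, we have $|B|\ge q^{11}$ for large $p$. By (\ref{eq-second}),
\begin{equation}\label{eq-triv}
|A||B|\le4p.
\end{equation}
So we may assume that $|A|\ge q^{C_1}$, where $C_1$ is a large constant depending on $\theta'-\gamma$. Put
\[
k=\lfloor\log_2|A|\rfloor,\qquad J=\Bigl\lceil\frac{kp}{|A|}\Bigr\rceil,\qquad e=\frac{p-1}2+J.
\]
Then $k\le q/16$ and $J\le2kp/|A|\le p/4$. Let $d$ be the largest multiple of $q^2$ not exceeding $|B|/q^9$, and let $h$ be the largest multiple of $q$ not exceeding $p/(2^kq^6)$. By (\ref{eq-triv}), $p/(2^kq^6)\ge|B|/(4q^6)\ge q^2d$. Hence
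\begin{equation}\label{eq-par}
d\ge\max\Bigl(q^2,\frac{|B|}{2q^9}\Bigr),\qquad h\ge\max\Bigl(q^2d,\frac p{2^{k+1}q^6}\Bigr),\qquad h+ke\le kp\le|A|J.
\end{equation}

For $a\in A$, let $\lambda_a$ be the sign of $\sum_b\mu_b\chi(a-b)$. Call $b$ an {\it error for $a$} if $\chi(a-b)\ne\lambda_a\mu_b$. The set $B$ contains at most $(1-\theta)|B|/2+1$ errors for $a$.

We choose $B_1,\dots,B_k$ in turn and define $W_i$ by (\ref{eq-W}). Let $B_i$ be a uniformly random subset of size $2d$ of $B\setminus(\{0\}\cup B_1\cup\dots\cup B_{i-1})$. This set has at least $(1-q^{-8})|B|\ge q^8d$ elements, so its proportion of errors for each $a\in A$ is at most $(1-\theta)/2+o(1)$. Since $d\ge q^2$, Hoeffding's inequality and a union bound show that with probability $1-o(1)$ the set $B_i$ has at most $(1-\theta')d$ errors for every $a\in A$.

The space $W_{i-1}$ is spanned by constant vectors multiplied by polynomials $X^j\prod_{l<i}(X-b_l)^e$, where $b_l\in B_l$. So Lemma~\ref{lem-double} applies with $L=2^{i-1}h$. We can therefore fix $B_i$ so that the bound on the errors holds and
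\[
\rho_{2^ih}(W_i)\ge\rho_{2^{i-1}h}(W_{i-1})-8/q.
\]
As $h\le p$, we have $\rho_h(W_0)=1$. Thus $\rho_{2^kh}(W_k)\ge1-8k/q\ge1/2$, and $\dim W_k\ge h(2d)^k/2$.

Lemma~\ref{lem-upper} now gives
\[
\frac12\le2^{-\kappa k}\Bigl(1+\frac{kJ}d\Bigr)\Bigl(1+\frac{kJ}h\Bigr)+\exp\bigl(-2(\theta'-\gamma)^2k\bigr)\frac{|A|J}{2^kh}.
\]
By (\ref{eq-triv}) and (\ref{eq-par}),
\[
1+\frac{kJ}d\le\frac{q^{11}p}{|A||B|},\qquad1+\frac{kJ}h\le q^8,\qquad\frac{|A|J}{2^kh}\le q^7.
\]
If $C_1$ is large enough, the term containing the exponential is at most $1/4$. Since $2^{-\kappa k}\le2|A|^{-\kappa}$, we conclude that $|A|^{1+\kappa}|B|\le8q^{19}p$.
\end{proof}

\begin{remark}
The restriction $\theta>1/2$ comes from Step~1 of Lemma~\ref{lem-upper}. A typical basis element of $\mathcal Q$ has about $\theta k$ good factors, while $\mathcal F$ is an exponentially small part of $\F^\Omega$ only if $\gamma>1/2$. Lemma~\ref{lem-double} does not involve $\theta$.
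\end{remark}

\section{The RIP constant of \texorpdfstring{$\Phi_p$}{the Paley ETF} and the second main result}\label{sect-rip}
In \cite{S24}, a bound for the RIP constant is assumed and a bound for character sums is deduced. With Theorem~\ref{thm-main} we can argue in the other direction, as was done conditionally in \cite{BMM,S21}. We decompose vectors into level sets, which preserves the constant $\theta$.

\begin{theorem}\label{thm-rip}
Let $1/2<\theta<1$ and $\alpha>\alpha_0(\theta)$. For every sufficiently large prime $p\equiv1\pmod4$ and every $K\ge p^\alpha$,
\[
\delta_K(\Phi_p)\le\frac{\theta K}{\sqrt p}.
\]
\end{theorem}

\begin{proof}
Choose $1/2<\theta'<\theta$ and $\alpha'$ with $\alpha_0(\theta')<\alpha'<\alpha$. The matrix $\Gamma$ in (\ref{eq-gram}) is real and symmetric. So it suffices to show that $|\mathbf{x}^T\Gamma\mathbf{x}|\le\theta K$ for every real unit vector $\mathbf{x}$ with at most $K$ non-zero entries.

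For $\eta>0$, let $S_\eta=\{a\in\F_p:|x_a|>\eta\}$, and let $\mathbf{s}_\eta$ be the vector equal to $\operatorname{sgn}x_a$ on $S_\eta$ and to $0$ elsewhere. Let $\mathbf{x}'$ be the integral of $\mathbf{s}_\eta$ over all $\eta$ with $|S_\eta|\ge p^{\alpha'}$, and put $\mathbf{x}''=\mathbf{x}-\mathbf{x}'$. Then $|x_a|=|x'_a|+|x''_a|$ for every $a$, and $\mathbf{x}''$ has at most $p^{\alpha'}+1$ non-zero entries. Applying Theorem~\ref{thm-main} to each pair of level sets and integrating, we get $|\mathbf{x}'^T\Gamma\mathbf{x}'|\le\theta'\|\mathbf{x}'\|_1^2$. The entries of $\Gamma$ have absolute value at most $1$, so
\[
|\mathbf{x}^T\Gamma\mathbf{x}|\le\theta'\|\mathbf{x}\|_1^2+2\|\mathbf{x}\|_1\|\mathbf{x}''\|_1\le\theta'K+2\sqrt{K(p^{\alpha'}+1)}\le\theta K
\]
for large $p$.
\end{proof}

Since $\alpha_0(\theta)<1/2$ for every $\theta>1/2$, we obtain the following. For comparison, (\ref{eq-coh}) gives the sparsity $1+\delta\sqrt p$.

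\begin{corollary}
Let $0<\delta<1$ and $0<c<2\delta$. Then $\Phi_p$ has the $(c\sqrt p,\delta)$-RIP for every sufficiently large prime $p\equiv1\pmod4$.
\end{corollary}

\end{document}
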